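# How Far Set-Trees Generalize Across Set Sizes: From Linear Bounds to Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for sets are often trained on small sets and applied to large ones. We study the limits of this practice for Set-Trees, the decision trees with attention of Hirsch and Gilad-Bachrach. Given two $L$-bit models over real-valued items, up to what set size must they agree before they are guaranteed to agree, almost everywhere, at all sizes? We give bounds for every subset of the seven operators used in the original experiments. If *sum* is combined with any other operator, no computable size suffices. Equivalence is then undecidable even for one feature, a bounded number of nodes, and trees in which only the root is not a sum node. For *sum* alone the answer is doubly exponential. Without *sum* or the geometric mean it is nearly linear, exponential or doubly exponential, according to whether zero, one or several kinds of mean are used. Combining the geometric mean with another mean forces at least a tower of exponentials. The doubly exponential and tower lower bounds use a growing number of features. For the geometric mean without *sum*, we obtain a computable upper bound only under Schanuel's conjecture.

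## 1. Introduction

Set-Trees (Hirsch & Gilad-Bachrach, 2021) extend decision trees to records that are multi-sets. A node compares a statistic of one feature with a threshold. It also produces an *attention-set*, a subset of the items on which later nodes may operate. The gradient boosted version, GBeST, draws its statistics from seven operators: sum, max, min and four kinds of mean.

Hirsch and Gilad-Bachrach prove that, on a finite domain and for every $M$, some Set-Tree matches a given set-function on all sets of at most $M$ items. Their experiments go beyond the sizes that were fitted: in one task, models trained on sets of 20 items are tested on sets of up to 300. It is natural to look for a theorem that does the same. Such a theorem would say that two small Set-Trees that agree on all moderately sized sets agree on all sets.

We determine how far such a theorem can go in the worst case. A Set-Tree never adds or multiplies two of its statistics, so one might expect mild bounds. However, the attention-set of a sum node has a threshold that is divided by the size of the node's input. We show that this division, together with a single node of any other type, is enough to encode integer arithmetic.

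The paper has three main results. (1) Equivalence of Set-Trees is undecidable on sets of real numbers, even if every node but the root is a sum node. The same holds for boosted classifiers of depth five with a single non-sum node. (2) This is sharp: models with only sum nodes have decidable equivalence in every dimension. (3) Each of the 127 nonempty operator sets falls into one of six cases, with lower bounds ranging from nearly linear to uncomputable. The growth class is determined except when the geometric mean is present and *sum* is absent.

## 2. Related Work

**Trees for structured data.** Besides their expressivity theorem, Hirsch & Gilad-Bachrach (2021) show that some set-function is not expressible if $P\ne NP$. TREE-G (Bechler-Speicher et al., 2024) adapts their attention mechanism to graphs. We know of no earlier result on equivalence or worst-case size generalization of Set-Trees.

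**Length generalization.** The quantity we study is the analogue for sets of the *length complexity* of Chen et al. (2025). They show that it has a computable bound exactly when equivalence is decidable. Sälzer et al. (2025) and Yang et al. (2026) prove undecidability for classes of transformers, and the latter derive the absence of computable length bounds. Those models can form general linear combinations of aggregated values and aggregate the results again. Set-Trees have no such operation, so those reductions do not apply. Levin et al. (2025) study size generalization through invariances such as duplication of items, which also underlies our upper bounds.

**Power sums and power means.** The closest mathematical result is due to Acevedo et al. (2023), who build on Hatami & Norine (2011). They show that polynomial inequalities in the power sums of several multi-sets are undecidable, while those in power means are decidable. There, the polynomial is part of the input. Here, statistics are compared only with constants, and multiplication has to come from attention. The boundary is also different: *sum* alone and *max* alone are each decidable, but their combination is not.

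**Borrowed ideas.** Recovering squares from reciprocals is familiar from hardness proofs over the reals (Abrahamsen et al., 2018). Our doubly exponential examples use the repeated squaring of Khachiyan's example in semidefinite programming (see Pataki & Touzov, 2024).

## 3. Notation and Motivation

A *set* $\mathbf S$ is a nonempty finite multi-set of items in $\mathbb R^d$. A node has an operator, a feature $j$, a rational threshold $\theta$ and an input $X\subseteq\mathbf S$. It produces a Boolean outcome, an attention-set $A\subseteq X$ and the complement $\bar A=X\setminus A$. Its input is $\mathbf S$, or the set $A$ or $\bar A$ of an ancestor. Table 1 lists the operators $\mathbf O$, following Equations (1) and (2) of Hirsch & Gilad-Bachrach (2021) and their limiting cases.

*Table 1.* The seven operators. The four in the last two rows are the *means*.

| Operator | Outcome is True if | $x\in A$ if |
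|---|---|---|
| sum | $\sum_{x\in X}x_j\ge\theta$ | $x_j\ge\theta/\lvert X\rvert$ |
| max, min | the largest, respectively smallest, $x_j$ is $\ge\theta$ | $x_j\ge\theta$ |
| mean, second moment, harmonic ($\alpha=1,2,-1$) | $\operatorname{avg}_X x_j^\alpha\ge\theta$ | $x_j^\alpha\ge\theta$ |
| geometric | $\operatorname{geo}_X x_j=(\prod_{x\in X}x_j)^{1/\lvert X\rvert}\ge\theta$ | $x_j\ge\theta$ |

The outcome is False if $X$ is empty or the statistic is undefined. The geometric mean is undefined when some value is negative.

For $\Gamma\subseteq\mathbf O$, a *$\Gamma$-model* is a finite sum of Set-Trees with operators in $\Gamma$ and rational leaf values. The sum may be compared with a rational threshold to give a classifier. The *length* of a model is the number of bits needed to list its nodes and leaves, with numbers written in binary.

Two models *differ at size $n$* if their outputs differ on a subset of $(\mathbb R^d)^n$ of positive Lebesgue measure. Exact ties therefore play no role. Let $M_\Gamma(L)$ be the least $M$ with the following property:

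> If two $\Gamma$-models of length at most $L$ differ at some size, then they differ at a size of at most $M$.

The number of features is limited only by $L$. To see the meaning of this quantity, suppose a learner knows that the target is a $\Gamma$-model of length at most $L$, and is given its predictions on almost all sets of size at most $M$. This information determines every such target, at all sizes and up to null sets, exactly when $M\ge M_\Gamma(L)$.

We use the following published results.

* **Hilbert's tenth problem** (Matiyasevich, 1993). There is an integer polynomial $P(e,y)$ for which no algorithm decides, given $e\in\mathbb N$, whether $P(e,\cdot)$ has a root in nonnegative integers.
* **Real arithmetic.** The first-order theory of the ordered real field is decidable (Tarski, 1951). Under Schanuel's conjecture it remains decidable when $\exp$ is added (Macintyre & Wilkie, 1996).
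* **Small solutions.** A feasible system of homogeneous strict rational linear inequalities has an integer solution of polynomial bit length (Schrijver, 1986, Chapter 10). A feasible system of strict polynomial inequalities in $k$ variables, of degree at most $D\ge2$ and with $\tau$-bit integer coefficients, has a rational solution of bit length $\tau D^{O(k)}$ (Basu et al., 1996, Theorem 4.1.2).

## 4. Size Generalization of Set-Trees

### 4.1. Main Results

Let $\operatorname{tower}(0)=1$ and $\operatorname{tower}(k+1)=2^{\operatorname{tower}(k)}$.

**Theorem 1.** *For every nonempty $\Gamma\subseteq\mathbf O$, the function $M_\Gamma(L)$ satisfies the bounds in Table 2. The lower bounds hold already when one model is a single tree and the other is constant.*

*Table 2.* Bounds on $M_\Gamma(L)$.

| Case | $\Gamma$ | Lower bound | Upper bound |
|---|---|---|---|
| (a) | no sum and no means | $\Omega(L/\log L)$ | $O(L)$ |
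| (b) | no sum; exactly one mean, not geometric | $2^{\Omega(L)}$ | $2^{\operatorname{poly}(L)}$ |
| (c) | sum alone; or no sum and several means, none geometric | $2^{2^{\Omega(L/\log L)}}$ | $2^{2^{\operatorname{poly}(L)}}$ |
| (d) | no sum; geometric is the only mean | $2^{\Omega(L)}$ | computable under Schanuel's conjecture |
| (e) | no sum; geometric and another mean | $\operatorname{tower}(\Omega(L/\log L))$ | computable under Schanuel's conjecture |
| (f) | sum and at least one other operator | not computably bounded | none |

Case (f) follows from a stronger statement about sets of real numbers. A classifier *accepts* a set if it outputs 1.

**Theorem 2.** *Let $o\in\mathbf O$ be any operator other than sum, and let $d=1$. From an integer polynomial $P$ one can compute a Set-Tree $T$, with $o$ at the root and sum at every other node, such that:*

1. *If $P$ has no root in nonnegative integers, then $T$ accepts no set.*
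2. *Otherwise, for every sufficiently large $n$, $T$ accepts a nonempty open subset of $(-2,2)^n$.*

*The same holds for a thresholded sum of trees of depth at most five in which exactly one node is not a sum node. In both forms, it is undecidable whether the model accepts any set, even when its number of nodes is bounded by a suitable absolute constant.*

Depth five is the smallest depth limit tried in the GBeST experiments. Moreover, each node in our construction reads either $\mathbf S$ or a set produced by its parent. Section 5 proves Theorem 2, and Section 6 proves Theorem 1.

### 4.2. Tests

Our constructions are lists of tests. A *test* is a chain of at most five nodes together with a required outcome for the last one. The first node reads $\mathbf S$, and each later node reads $A$ or $\bar A$ of its predecessor. The outcomes of the earlier nodes are ignored.

**Lemma 1.** *The sets that pass a given list of $k$ tests are exactly the sets accepted by a thresholded sum of $k$ trees of depth at most five. They are also exactly the sets accepted by a single tree of depth at most $5k$. In both models, the first node of the first test occurs only once, as a root.*

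*If the passing sets have positive measure at some size, then a tree with at most $5k$ nodes, all taken from the tests, accepts only passing sets and accepts a positive measure of them.*

*Proof.* A sequence of nodes defines a complete binary tree whose $i$-th level consists of copies of the $i$-th node. The leaf that is reached records all the outcomes. Apply this to each test separately and compare the number of passed tests with $k$, or apply it to the concatenation of all the tests.

For the last claim, there are finitely many outcome sequences, so one of them occurs on a positive measure of passing sets. Keep that path and reject on leaving it. □

## 5. Undecidability with One Feature

Sum nodes give access to reciprocals of set sizes. We first express Diophantine equations as linear inequalities in such reciprocals. We then check these inequalities using attention.

### 5.1. Arithmetic from Reciprocals

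A *normal system* has nonnegative integer variables $y_1,\dots,y_m$. It consists of linear equations $e_0+\sum_i e_iy_i=0$ with integer coefficients and squaring equations $y_k=y_i^2$. We require that each squaring equation is accompanied by the linear equation $y_{i+1}=y_i$, that some equation sets a variable to 1, and that $y_m$ occurs in no equation.

Every polynomial equation can be converted to a normal system that is solvable exactly when the equation is. To do so, name the intermediate values and eliminate products by $2xy=(x+y)^2-x^2-y^2$. Then add the required copies and extra variables.

Let $E\ge2$ be an integer that bounds $|e_0|+\sum_i|e_i|$ for every linear equation, and put $\delta=1/(1000E)$. We encode the variables by integers
$$n=a_0\ge a_1\ge\dots\ge a_m\ge3,\qquad y_i=a_{i-1}-a_i .$$
Define
$$f(a)=\frac1a,\qquad g(a)=f(a-1)-f(a)=\frac1{a(a-1)},\qquad h(a)=g(a-1)-g(a)=\frac2{a(a-1)(a-2)} .$$
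Consider the inequalities
$$f(a_0)-2f(a_{m-1})+f(a_m)>0, \tag{1}$$
$$g(a_0)-2g(a_{m-1})+g(a_m)<\delta\,h(a_0). \tag{2}$$
For each linear equation add
$$\Big|e_0\,g(a_0)+\sum_i e_i\big(f(a_i)-f(a_{i-1})\big)\Big|<\tfrac12 g(a_0), \tag{3}$$
and for each squaring equation $y_k=y_i^2$ add
$$\Big|f(a_{i-1})-2f(a_i)+f(a_{i+1})-\big(g(a_k)-g(a_{k-1})\big)\Big|<\tfrac12h(a_0). \tag{4}$$
Inequalities (3) and (4) state the equations approximately. Inequalities (1) and (2) force $n$ to be so large that the errors disappear on rounding.

**Lemma 2.** *If $n\ge1/\delta$ and (1)–(4) hold, then $y$ solves the system. Conversely, if $y$ is a solution with $y_m=y_1+\dots+y_{m-1}$, then (1)–(4) hold for all sufficiently large $n$.*

*Proof.* Let $\Delta=n-a_m=\sum_iy_i$. We have $g(a)=\psi(1/a)$, where $\psi(t)=t^2/(1-t)$ is increasing and satisfies $\psi''\ge2$ on $(0,1)$. By (1), $1/a_{m-1}$ is below the midpoint of $1/a_0$ and $1/a_m$. Hence the left side of (2) is at least
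$$\frac12\Big(\frac1{a_m}-\frac1{a_0}\Big)^2\ge\frac{\Delta^2}{2n^4}.$$
Since $h(n)\le4/n^3$, this gives $\Delta^2<8\delta n$. Therefore $(\Delta+2)^2\le2\Delta^2+8\le24\delta n$.

Put $\varepsilon=4(\Delta+2)/n$. Then
$$\varepsilon(\Delta+2)\le96\delta<\frac1{10E},$$
and in particular $\varepsilon<1/40$. A product of at most three factors $n/a$, each with $a_m-2\le a\le n$, lies between 1 and $(1-\varepsilon/4)^{-3}\le1+\varepsilon$. Below, every $\kappa$ denotes a number in $[1,1+\varepsilon]$.

We have $f(a_i)-f(a_{i-1})=y_i/(a_{i-1}a_i)$. Multiplying (3) by $n^2$ therefore gives $|e_0\kappa_0+\sum_ie_iy_i\kappa_i|<\kappa_0/2$, and so
$$\Big|e_0+\sum_ie_iy_i\Big|<\frac{1+\varepsilon}2+\varepsilon E(\Delta+1)<1 .$$
The left side is an integer, so every linear equation holds.

For a squaring equation we now know that $y_{i+1}=y_i$. Thus
$$f(a_{i-1})-2f(a_i)+f(a_{i+1})=\frac{2y_i^2}{a_{i-1}a_ia_{i+1}},\qquad g(a_k)-g(a_{k-1})=\sum_{a=a_k+1}^{a_{k-1}}h(a).$$
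Multiplying (4) by $n^3/2$ gives $|y_i^2\kappa-y_k\kappa'|<\kappa''/2$. As $y_k\le\Delta$, it follows that $y_i^2\le2(\Delta+2)$. Hence
$$|y_i^2-y_k|<\frac{1+\varepsilon}2+2\varepsilon(\Delta+2)<1,$$
and the squaring equation holds too.

For the converse, fix the solution and let $n\to\infty$. The numbers $a_0,a_{m-1},a_m$ form a nonconstant arithmetic progression, so (1) follows from the strict convexity of $f$. The left side of (2) is $O(n^{-4})$, whereas its right side has order $n^{-3}$. After the scalings above, the left sides of (3) and (4) tend to 0 and the right sides tend to $1/2$. □

Split each of (3) and (4) into two inequalities, and number all the inequalities $s=1,2,\dots$. After multiplication by a nonzero rational, the $s$-th inequality reads
$$\Phi_s>0\ \ (s\text{ odd}),\qquad \Phi_s<0\ \ (s\text{ even}),\qquad\text{where}\quad\Phi_s=\sum_{R_{s-1}<r\le R_s}\frac{c_r}{D_r}. \tag{5}$$
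Here $0=R_0<R_1<\cdots$, the coefficients satisfy $|c_r|\le1/16$, and $D_r=a_{i_r}-k_r$ with $k_r\in\{0,1,2\}$. Let $R$ be the total number of terms. The coefficients of each $\Phi_s$ add up to zero, so $\Phi_s=O(n^{-2})$ for fixed $y$.

### 5.2. Checking the Inequalities with Attention

For $X\subseteq\mathbf S\subset\mathbb R$, write
$$X^{\ge\theta}=\{x\in X:x\ge\theta/|X|\},\qquad X^{<\theta}=X\setminus X^{\ge\theta}.$$
One sum node produces both sets, and we call this *cutting $X$ at $\theta$*. With $n=|\mathbf S|$, the *position* of an item $x$ is $nx$. Put
$$K=2R+4,\qquad H=100K^2+2/\delta,$$
and define
$$B_0=\mathbf S,\qquad B_i=\mathbf S^{\ge-(R+2+m-i)}\quad(1\le i\le m),\qquad a_i=|B_i| .$$
The variables are thus the numbers of items in $m$ consecutive ranges of positions. The tests will force $\mathbf S$ to contain a few additional items, called *probes*, whose values certify (5).

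*Proof of Theorem 2.* Convert $P=0$ to a normal system. In Steps 1–4 we list the tests and derive their consequences for a set that passes all of them.

**Step 1: a unit for counting.** Apply the operator $o$ to $\mathbf S$ with threshold 1. Let $W$ be the resulting attention-set, or its complement if $o$ is harmonic. Test that the sum of $W^{\ge0}$ is at least 1. By Table 1, passing implies $\max\mathbf S\ge1$, and the test is passed whenever $\max\mathbf S>1$. This is the only use of $o$.

Test also that the sum of $\mathbf S^{\ge H}$ is at least 0 and is less than $1+1/K$. The first condition makes this set nonempty, and all its items are positive. So the largest item $x^*$ of $\mathbf S$ satisfies
$$1\le x^*<1+1/K,\qquad nx^*\ge H,\qquad n>H/2 .$$

Now let $X$ have the form $\mathbf S\cap[t,\infty)$, and let $1\le k\le K$ be an integer. Then
$$X^{\ge k}\ne\emptyset\iff|X|\ge k . \tag{6}$$
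Indeed, a nonempty $X$ has maximum $x^*$. The threshold $k/|X|$ is at most 1 if $|X|\ge k$, and it exceeds $1+1/K$ otherwise. Since the items of $X^{\ge k}$ are positive, a sum node with threshold 0 detects whether this set is empty. Two further nodes therefore compare $|X|$ with $k$.

**Step 2: isolating the probes.** Use (6) to test that $|\mathbf S^{\ge-R-1}|=2R+3$ and that
$$|\mathbf S^{\ge\rho-1/8}|=R+3-\rho,\qquad|\mathbf S^{\ge\rho+1/8}|=R+2-\rho\qquad(\rho=-R,\dots,R+1).$$
The items with position at least $-R-1$ are then exactly $x^*$ and probes $z_{-R},\dots,z_{R+1}$, where
$$\rho-\tfrac18\le nz_\rho<\rho+\tfrac18 .$$

Test also that $|B_m^{\ge R+1}|\ge2$. This says that $z_{R+1}\ge(R+1)/a_m$, and hence $n/a_m<1+\frac1{8(R+1)}$.

Call $X\subseteq\mathbf S$ *large* if it contains all the items of $B_m$ with position below $-R-1$. A large set has $|X|\ge a_m-K$. Since $n>50K^2\ge100K(R+1)$, it follows that $a_m\ge3$ and
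$$1\le\frac n{|X|}\le1+\frac1{7(R+1)} .$$
Cutting $X$ at $\theta$ divides it at position $\theta n/|X|$. We obtain the following rule.

> (∗) If $X$ is large and $|\theta|\le R+3/2$, then cutting $X$ at $\theta$ divides it at a position less than $1/4$ away from $\theta$.

In particular, such a cut at a half-integer $\theta$ separates the probes with $\rho<\theta$ from those with $\rho>\theta$.

**Step 3: comparing a probe with a reciprocal.** For a term $r$, let $X_r=B_{i_r}$ if $k_r=0$, and let $X_r=B_{i_r}^{<R+5/2-k_r}$ otherwise. By (∗), this cut removes exactly $x^*$ when $k_r=1$, and exactly $x^*$ and $z_{R+1}$ when $k_r=2$. Thus $X_r$ is large, contains $z_{-R},\dots,z_R$, and has exactly $D_r$ items.

Put $\theta_r=r+c_r$ and $\theta_{-r}=-r$. For $\rho=\pm r$, let $Y=X_r^{<\theta_\rho}$. This cut falls within $5/16$ of position $\rho$. Hence $Y$ is large and contains no item above $z_\rho$. Applying (∗) again gives
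$$Y^{\ge\rho-1/2}=\begin{cases}\{z_\rho\}&\text{if }z_\rho<\theta_\rho/D_r,\\ \emptyset&\text{otherwise.}\end{cases}$$
As $z_\rho>-1$, a sum node with threshold $-1$ distinguishes the two cases. The chain has at most five nodes: one each for $B_{i_r}$, $X_r$, $Y$, the last cut and the final comparison.

**Step 4: adding the probes.** By (∗), the sum of $(\mathbf S^{<R_s+1/2})^{\ge-R_s-1/2}$ is
$$\sigma_s=\sum_{|\rho|\le R_s}z_\rho .$$
Let *block $s$* consist of the indices $\rho$ with $R_{s-1}<|\rho|\le R_s$. Test that $\sigma_0<0$, and add the following tests for $s\ge1$:

* if $s$ is odd, $\sigma_s\ge0$ and $z_\rho<\theta_\rho/D_{|\rho|}$ throughout block $s$;
* if $s$ is even, $\sigma_s<0$ and $z_\rho\ge\theta_\rho/D_{|\rho|}$ throughout block $s$.

The bounds $\theta_\rho/D_{|\rho|}$ in block $s$ add up to $\Phi_s$. For odd $s$ we obtain $\Phi_s>\sigma_s-\sigma_{s-1}>0$. For even $s$ we obtain $\Phi_s\le\sigma_s-\sigma_{s-1}<0$. So (5) holds. Since $n>H/2\ge1/\delta$, Lemma 2 shows that every passing set yields a root of $P$.

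**Step 5: constructing passing sets.** Suppose that the system has a solution, and choose $y_m$ as in Lemma 2. Take $n$ large, put $a_i=n-y_1-\dots-y_i$, and let $\gamma=\frac13\min_s|\Phi_s|>0$. Form a set of $n$ items as follows:

* $x^*=1+1/(2K)$, $z_{R+1}=(R+1+\frac1{16})/n$ and $z_0=-\gamma$;
* $y_i$ items at position $-(R+\frac52+m-i)$, for each $1\le i\le m$;
* $a_m-(2R+3)$ items at position $-R-\frac32$;
* for each $\rho$ in block $s$, the probe
$$z_\rho=\frac{\theta_\rho}{D_{|\rho|}}-\frac{\Phi_s+2(-1)^s\gamma}{2(R_s-R_{s-1})} .$$

Each probe in a block is strictly on the required side of its bound, and $\sigma_s=(-1)^{s+1}\gamma$. Since $\Phi_s=O(n^{-2})$, we have $nz_0\to0$ and $nz_\rho\to\theta_\rho$ for $1\le|\rho|\le R$. Also, $n/a_m\to1$.

For large $n$, therefore, $|B_i|=a_i$, all items lie in $(-2,2)$, and all tests are passed. No item lies on a cut, and no test's final comparison is a tie. Hence a neighborhood of this set passes as well.

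Lemma 1 now gives both kinds of model. Finally, apply the construction to the fixed polynomial $P(e,y)$ of Section 3, treating $e$ as a variable whose value is set by one linear equation. If terms with zero coefficients are retained, the number of tests does not depend on that value. Only the thresholds change. This proves undecidability with a bounded number of nodes. □

The size-dependent attention threshold is essential for this result. Suppose that sum nodes used a constant attention threshold instead, and consider one feature with the operators sum, mean, max and min. The thresholds would divide the line into finitely many intervals. Every outcome would be a Boolean combination of linear conditions on the number and the sum of the items in each interval. Equivalence would then reduce to mixed-integer linear feasibility, which is decidable.

## 6. Bounds for All Operator Sets

Case (f) of Theorem 1 is now immediate. For fixed $n$, Tarski's theorem decides whether a tree accepts some set of size $n$. Given a computable bound on $M_\Gamma$, we could check all sizes up to that bound and decide which alternative of Theorem 2 holds. It remains to prove cases (a)–(e).

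### 6.1. Upper Bounds

Each remaining case has a symmetry. A model without sum nodes is unchanged when every item $x$ is replaced by $q$ copies of $x$. A model with only sum nodes is unchanged when every $x$ is replaced by $q$ copies of $x/q$. Either symmetry lets us treat multiplicities as real weights. Mixing sum with another operator destroys both symmetries, which is what Step 1 above exploits.

*Proof of the upper bounds.* Let two models, with $1\le N=O(L)$ nodes in total, differ at some size. We may assume $d\le N$. Evaluate every node, whether or not it is reached. The resulting outcomes determine both outputs.

At a fixed size, the sets that have a zero coordinate or a tie in some comparison form a null set. Choose a set outside it on which the models differ.

Extend Table 1 to items with positive real weights $w_i$, by reading $|X|$ as total weight and weighting all sums and means. For each node, record four quantities:

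1. the weight of $X$;
2. the weight of $A$;
3. the weight of the items of $X$ with $x_j<0$;
4. the weighted sum over $X$ of $x_j$, $x_j^\alpha$ or $\log|x_j|$, according to the operator (use 0 for max and min).

These quantities determine the node's outcome and its attention threshold. With memberships held fixed, they are linear in the weights. By Carathéodory's theorem for cones, we can preserve all of them while keeping at most $4N$ items, with new positive weights. By induction from the roots, the thresholds, the memberships of the retained items and all outcomes are unchanged.

Now regard the retained coordinates and weights as unknowns. Let $\Sigma$ be the system of strict inequalities that keeps the weights positive and fixes the following:

* the sign of every coordinate;
* the side of the attention threshold on which each item of each node's input lies;
* the outcome of every sum or mean whose input is nonempty and whose statistic is defined.

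The system is feasible, and every solution gives the same outcomes at all nodes.

Suppose that a solution has rational weights with common denominator $q$. Take $qw_i$ copies of the $i$-th item, and divide all coordinates by $q$ if $\Gamma=\{\text{sum}\}$. The resulting ordinary set has the same outcomes. By strictness, so does a neighborhood of it. The models therefore differ at size $q\sum_iw_i$, and it remains to bound this number.

*Case (a).* The weights are irrelevant. Setting them to 1 gives a size of at most $4N$.

*Case (b).* On each open half-line, $x\mapsto x^\alpha$ is strictly monotone and maps the relevant thresholds to rationals of $O(L)$ bits. The conditions on a coordinate $x_{ij}$ thus confine $x_{ij}^\alpha$ to an open interval with rational or infinite endpoints. In the unknowns $w_i$ and $w_ix_{ij}^\alpha$, the system $\Sigma$ is linear, homogeneous and of polynomial length. It has an integer solution of polynomial bit length.

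*Case (c).* Clear denominators, whose signs are fixed. Then $\Sigma$ is a strict polynomial system in $O(N^2)$ unknowns, of degree $O(N)$ and with $O(L)$-bit coefficients. It has a rational solution of bit length $2^{\operatorname{poly}(L)}$, which gives the doubly exponential bound.

*Cases (d) and (e).* The solution set of $\Sigma$ is open, so it contains a point with rational weights if it is nonempty. Hence two models differ at some size exactly when one of finitely many explicit systems $\Sigma$ is feasible. Feasibility is a sentence about the reals with $\exp$, so it is decidable under Schanuel's conjecture. If the models do differ, we find the least such size by Tarski's theorem, because a semialgebraic set has positive measure exactly when it has interior. Doing this for all pairs of models of length at most $L$ computes $M_\Gamma(L)$. □

In a model with only sum nodes, increasing the coordinates by sufficiently small amounts changes no attention-set and no outcome. Two such models that disagree on one set therefore differ at its size. By case (c) and Tarski's theorem, their exact equivalence is decidable. The single non-sum node in Theorem 2 cannot be removed.

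### 6.2. Lower Bounds

*Proof of the lower bounds.* By Lemma 1, it suffices to give tests that are passed on an open set at some size, and by almost no set of small size. We may ignore sets with a zero coordinate. Enlarging $\Gamma$ cannot decrease $M_\Gamma$.

*Case (a).* For $i=1,\dots,k$, test that some item lies in $[i,i+1)$. Either max or min can select this interval and detect an item in it. The tests have total length $O(k\log k)$ and require $k$ items.

*Cases (b) and (d).* Let $X=\{x\in\mathbf S:x^\alpha\ge1\}$. Test that some item has $x^\alpha\ge4$ and that $\operatorname{avg}_Xx^\alpha<1+2^{-k}$. For the geometric mean, use $x$ and $\operatorname{geo}$ in place of $x^\alpha$ and $\operatorname{avg}$. The tests have length $O(k)$ and imply $|X|>2^k$. They are passed strictly by one value equal to 5 together with many values slightly above 1.

*Cases (c) and (e).* It suffices to treat $\Gamma=\{\text{sum}\}$ and pairs of means. We define classes of items $U,C_0,\dots,C_k$ and force their sizes to grow rapidly.

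Give each class, and each union of two classes used below, its own *tag* feature. An item belongs to the class or union if its tag is positive. The set $\Gamma$ contains an operator other than the second moment. Applied to a tag with threshold 0, this operator selects the tagged items. On any subset of those items, its outcome is True exactly when the subset is nonempty.

A test can therefore forbid any item that has a given tag and passes up to three further attention filters. Such tests ensure that the tags of the unions are correct and that $U,C_i,C_{i+1}$ are disjoint. They also impose all the item-wise conditions below. For example, to require $t\ge\theta/|Z|$ on $C\subseteq Z$ for a feature $t$, select $Z$, take the lower part of its cut at $\theta$, select $C$, and test for emptiness.

Test that $U$ is nonempty, and let $u=|U|$. We first force $|C_0|>3u$, using a fresh feature $t$. With sum, require $t\ge1/|U\cup C_0|$ on $U$ and $\sum_Ut<1/4$. Otherwise, choose a non-geometric mean in $\Gamma$. Require $t^\alpha\ge4$ on $U$, $t^\alpha\ge0$ on $C_0$, and $\operatorname{avg}_{U\cup C_0}t^\alpha<1$.

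For consecutive classes $C=C_i$ and $C'=C_{i+1}$, write $a=|C|$, $b=|C'|$, $r=a/u$ and $r'=b/u$. Take a fresh feature $t$ and impose the appropriate row of Table 3.

*Table 3.* One growth step. Here $\alpha\in\{1,2\}$ denotes the mean or the second moment.

| Operators | Item-wise conditions | Aggregate conditions | Consequence |
|---|---|---|---|
| sum | $t\ge-\frac1{u+a}$ on $U$; $t\ge\frac1{a+b}$ on $C$ | $\sum_{U\cup C}t<0$ | $r'>r^2$ |
| mean, second moment | $t<1$ on $C$ | $\operatorname{avg}_{U\cup C}t\ge2$; $\operatorname{avg}_{U\cup C'}t^2<1$ | $r'>r^2-1$ |
| harmonic, $\alpha$ | $1/t\ge-1$ on $U$; $t>0$ on $C,C'$ | $\operatorname{avg}_{U\cup C}t^{-1}<0$; $\operatorname{avg}_{C\cup C'}t^\alpha<1$ | $r'>r^2-r$ |
| geometric, $\alpha$ | $t>0$ on $U,C,C'$; $t<1$ on $C$ | $\operatorname{geo}_{U\cup C}t\ge2$; $\operatorname{avg}_{U\cup C'}t^\alpha<1$ | $r'>2^r$ |
| geometric, harmonic | $t>0$ on $U,C,C'$; $t\ge1$ on $C$ | $\operatorname{geo}_{U\cup C}t<\frac12$; $\operatorname{avg}_{U\cup C'}t^{-1}<1$ | $r'>2^r$ |

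We verify the consequences row by row, assuming inductively that $r>3$.

1. The conditions give $a/(a+b)<u/(u+a)$, that is, $ub>a^2$.
2. We have $\sum_Ut>a$. By the Cauchy–Schwarz inequality, $a^2/u<\sum_Ut^2<u+b$.
3. We have $\sum_Ct^{-1}<u$. The power mean inequality gives $\operatorname{avg}_Ct^\alpha>r^\alpha\ge r$, and hence $ar<a+b$.
4. We have $\prod_Ut\ge2^{u+a}$. The AM–GM inequality gives $u2^{1+r}\le\sum_Ut^\alpha<u+b$, so $r'>2^{1+r}-1>2^r$.
5. Apply the previous argument to $1/t$, with $\alpha=1$.

In the first three rows $r'-1>(r-1)^2$, so $|C_k|>2^{2^k}$. In the last two rows $|C_k|>\operatorname{tower}(k)$. There are $O(k)$ tests and features, so the total length is $O(k\log k)$.

It remains to pass the tests with strict inequalities. Take $u=1$, tags equal to $\pm1$, and $C_0$ large enough for the initial conditions. At each step, choose the values of $t$ as follows and then take $b$ sufficiently large.

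* In row 1, use $-1/(2(u+a))$ on $U$ and $2/(a+b)$ on $C$.
* In rows 2 and 4, use $1/2$ on $C\cup C'$ and a sufficiently large value on $U$.
* In row 3, use $-2$ on $U$, a sufficiently large value on $C$, and $1/2$ on $C'$.
* In row 5, use the reciprocals of the values in row 4.

Choose the unspecified coordinates to avoid ties. Then a neighborhood of the resulting set passes every test. □

## 7. Conclusions

Whether small sets determine a Set-Tree depends sharply on the operators it uses. With the full operator list of GBeST, no computable function of the model's length gives a sufficient training size. This is so already for one feature, depth five and a single non-sum node. Restricting the operators can restore a guarantee: without the geometric mean, and without mixing sum with other operators, the required size is nearly linear, exponential or doubly exponential.

These are worst-case statements about what Set-Trees can represent, and they are consistent with the good empirical behavior of trained models. They show that a general guarantee across set sizes has to use more than the length of the model, such as a finite item domain, a margin or a property of the training algorithm. Unconditional upper bounds in cases (d) and (e) remain open.
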